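\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\D}{\mathbb{D}}
\newcommand{\U}{\mathcal{U}_\beta}

\title{A short proof of universal approximation by orthonormal basis functions and neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bank of Generalized Orthonormal Basis Functions (GOBFs) followed by a logistic neural network can approximate every causal, time-invariant operator with fading memory. Burghi, Schoukens and Sepulchre deduced this from three earlier approximation theorems. We give a direct proof, about one page long, that uses none of them. The maximum modulus principle shows that the GOBF outputs determine the past of the input. One application of the Stone--Weierstrass theorem then yields networks of all depths at once. An example shows that the range of exponents in the hypothesis on the poles cannot be enlarged.
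\end{abstract}

\section{Introduction}

This paper revisits the approximation power of a model structure for nonlinear system identification, in which Generalized Orthonormal Basis Functions (GOBFs) \cite{NG} feed a static Artificial Neural Network (ANN) \cite{SVK}. Burghi, Schoukens and Sepulchre used this structure to identify the ionic currents of a neuron. They proved that it is a universal approximator of fading memory operators, for every depth of the network and every sequence of poles that does not approach the unit circle too fast \cite[Theorem~1]{BSS}.

Their proof is the only one we know of in this generality, and it rests on three approximation theorems. The operator is approximated by a time-delay network \cite{S,PS}; the delays are approximated in $\ell_1$ by GOBFs \cite{AN}; and the resulting shallow network is approximated by a deep one \cite{HSW}. A Lipschitz estimate joins the first two stages. Another route to universality is due to Boyd and Chua \cite{BC}, who apply the Stone--Weierstrass theorem on a compact set of past inputs. Discrete-time developments include the complete memories of \cite{SSG} and the linear reservoirs of \cite{GO}. We follow this route. It leaves two things to be proved: that the \emph{prescribed} filters distinguish any two bounded pasts, and that logistic networks of the \emph{prescribed} depth, which do not form an algebra, are rich enough.

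Our contribution is a complete proof in which each of these points is settled by a short computation. The first comes down to counting the zeros of a power series with bounded coefficients. The second comes down to the fact that a chain of logistic units, of any length, has an exponential tail. No time-delay model, $\ell_1$ density theorem or approximation theorem for ANNs is used. The individual tools are classical, and are credited where they appear.

Section \ref{sec:problem} fixes the definitions. Section \ref{sec:method} states two lemmas and the theorem, which are proved in the Appendix. Section \ref{sec:example}, which the proofs do not use, shows that the theorem fails at the endpoint of the condition on the poles.

\section{Problem statement}
\label{sec:problem}

The setting is that of \cite{BSS}. Signals are real sequences indexed by $\Zp=\{0,1,\dotsc\}$, and $\D$ is the open unit disc. For $\beta>0$, the set $\U$ consists of the signals $v$ with $\|v\|_\infty=\sup_k|v_k|<\beta$.

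\subsection{Operators with fading memory}

Let $F$ map bounded signals to signals. It is causal if $(Fv)_k$ depends only on $v_0,\dotsc,v_k$. It is time-invariant if $(FSv)_{k+1}=(Fv)_k$, where $Sv=(0,v_0,v_1,\dotsc)$.

\begin{defn}[\cite{BC,PS}]
\label{def:fm}
The operator $F$ has fading memory on $\U$ if some decreasing sequence $w:\Zp\to(0,1]$ with limit zero has the following property. For every $\epsilon>0$ there is $\delta>0$ such that, for all $u,v\in\U$ and $k\in\Zp$,
\[
\max_{0\le j\le k}w_j|u_{k-j}-v_{k-j}|<\delta
\ \Rightarrow\ |(Fu)_k-(Fv)_k|<\epsilon .
\]
\end{defn}

\subsection{The model structure}

\begin{defn}
Let $\sigma(t)=1/(1+e^{-t})$ act componentwise on vectors. An ANN with $L\ge1$ hidden layers is a map
\[
\psi=A_L\circ\sigma\circ A_{L-1}\circ\dotsb\circ\sigma\circ A_0 ,
\]
where $A_\ell(u)=W^{(\ell)}u+b^{(\ell)}$ with real weights and biases.
\end{defn}

\begin{defn}[\cite{NG}]
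The GOBFs with poles $\xi_0,\xi_1,\dotsc$ in $\D$ and a direct term (the case $d=1$ of \cite{BSS}) are
\begin{equation}
\label{eq:gobf}
G_i(z)=\frac{z\sqrt{1-|\xi_i|^2}}{z-\xi_i}
\prod_{j=0}^{i-1}\frac{1-\bar\xi_jz}{z-\xi_j},\quad i\in\Zp .
\end{equation}
\end{defn}

The poles may be repeated, zero or complex. The impulse response $g_i$, given by $G_i(z)=\sum_{j\ge0}(g_i)_jz^{-j}$, decays geometrically. We write $(G_iv)_k=\sum_{j=0}^k(g_i)_jv_{k-j}$ and
\[
(G^{(m)}v)_k=[(G_0v)_k,\dotsc,(G_mv)_k]^\top .
\]
For real poles, this vector supplies $m+1$ real inputs to the ANN. For complex poles, each entry is supplied as its real and imaginary parts.\footnote{In \cite{BSS} the vector is treated as real. If $\xi_0,\dotsc,\xi_m$ is closed under conjugation, one may replace $G_0,\dotsc,G_m$ by $m+1$ real filters with the same complex span \cite{NG}. Our inputs are real linear combinations of the outputs of those filters, so this only changes $W^{(0)}$.}

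\subsection{Approximation problem}

As in \cite{BSS}, the poles are assumed to satisfy
\begin{equation}
\label{eq:poles}
k^{-\alpha}=O(1-|\xi_k|)\quad\text{for some }0<\alpha<1 .
\end{equation}
The problem is this: \textit{with the poles and the depth fixed in advance, approximate $(Fv)_k$ by $\psi((G^{(m)}v)_k)$, uniformly in $v\in\U$ and $k\in\Zp$.}

\section{Approximation method}
\label{sec:method}

Besides basic facts about power series and metric spaces, we use two textbook theorems. The \emph{maximum modulus principle} gives $|Y(0)|\le\max_{|z|=r}|Y(z)|$ for $Y$ analytic in $\D$ and $0<r<1$. The \emph{Stone--Weierstrass theorem} says that an algebra of real continuous functions on a compact metric space $K$ is uniformly dense in $C(K,\R)$ if it contains the constants and separates points.

\subsection{GOBFs determine the past}

We regard a bounded sequence $x$ as the past of an input, with $x_j$ the value applied $j$ steps ago. The present output of the $i$th filter is then
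\begin{equation}
\label{eq:phi}
\varphi_i(x)=\sum_{j\ge0}(g_i)_j\,x_j .
\end{equation}

\begin{lem}
\label{lem:past}
Assume \eqref{eq:poles}. If $x$ is bounded and $\varphi_i(x)=0$ for all $i\in\Zp$, then $x=0$.
\end{lem}
\begin{proof}
See Appendix \ref{proof:past}.
\end{proof}

The reason is that $\sum_jx_jz^j$ must vanish at every pole, and it grows too slowly to have so many zeros. Lemma \ref{lem:past} is the dual form of the $\ell_1$ density result of Ak\c{c}ay and Ninness \cite{AN}, so we prove it from scratch. The zero count is Jensen's inequality, used in the spirit of the standard proof of the M\"untz--Sz\'asz theorem \cite[Ch.~15]{R}. Similar restrictions on the zeros of series with $\ell_p$ coefficients are due to Vinogradov; see \cite{CMR}.

\subsection{Logistic chains have exponential tails}

Let $\sigma_L$ be the $L$-fold composition of $\sigma$, with $\sigma_0$ the identity.

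\begin{lem}
\label{lem:tail}
For each $L\ge1$ there are $\mu\in\R$ and $\kappa>0$ such that, uniformly for $t$ in bounded sets,
\begin{equation}
\label{eq:tail}
\frac{\sigma_L(t+\log\eta)-\mu}{\kappa\eta}\longrightarrow e^t
\quad\text{as }\eta\downarrow0 .
\end{equation}
\end{lem}
\begin{proof}
See Appendix \ref{proof:tail}.
\end{proof}

Exponentials are useful because $e^\lambda e^{\lambda'}=e^{\lambda+\lambda'}$, so that their linear combinations form an algebra. This is a familiar way to apply Stone--Weierstrass to networks \cite{C}. Passing a small signal through further layers by linearizing the activation is also a standard device (see, e.g., \cite{KL}). In \eqref{eq:tail}, the single bias $\log\eta$ both produces the exponential and makes the signal small.

\subsection{Universal approximation}

The two lemmas give the theorem of \cite{BSS}.\footnote{The statement in \cite{BSS} names the parameters before $\epsilon$. They necessarily depend on $\epsilon$, as they do in the proof given there.}

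\begin{thm}
\label{thm:main}
Let $F$ be causal and time-invariant, with fading memory on $\U$, and let the poles satisfy \eqref{eq:poles}. For every $L\ge1$ and $\epsilon>0$ there are $m\ge1$ and a scalar-valued ANN $\psi$ with $L$ hidden layers such that
\begin{equation}
\label{eq:main}
|(Fv)_k-\psi((G^{(m)}v)_k)|<\epsilon
\end{equation}
for all $v\in\U$ and $k\in\Zp$.
\end{thm}
\begin{proof}
See Appendix \ref{proof:main}.
\end{proof}

The network obtained in the proof consists of parallel chains of logistic units. Neither the number of chains nor the number of filters depends on $L$.

\section{Example}
\label{sec:example}

We show that Theorem \ref{thm:main} becomes false if $\alpha=1$ is allowed in \eqref{eq:poles}. The construction uses a product with zeros on regular polygons, of a kind known in the study of zero sets (see, e.g., \cite[Theorem~B]{ACP}). Let
\[
X(z)=\sum_{j\ge0}x_jz^j=\prod_{n\ge0}\bigl(1-z^{3^n}-z^{2\cdot3^n}\bigr),\quad z\in\D .
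\]
We have $x_0=1$, and every $x_j$ is $\pm1$ because ternary expansions are unique. Let $\tau=(\sqrt5-1)/2$, so that $1-\tau-\tau^2=0$. As poles, list the $3^n$ solutions of $z^{3^n}=\tau$ for $n=0,1,\dotsc$ in turn. If $\xi_k$ lies in the $n$th group, then $3^n\le2k+1$, and Bernoulli's inequality gives
\[
1-|\xi_k|=1-\tau^{3^{-n}}\ge\frac{1-\tau}{3^n}\ge\frac{1-\tau}{2k+1}.
\]
Thus $k^{-1}=O(1-|\xi_k|)$. The poles are distinct zeros of $X$, so identity \eqref{eq:eval} of the Appendix gives $\varphi_i(x)=0$ for all $i$.

Take $F$ to be the identity and $\beta=2$. The two inputs $v=\pm(x_k,\dotsc,x_0,0,\dotsc)$ have $(Fv)_k=\pm1$, while
\[
(G_iv)_k=\pm\sum_{j=0}^k(g_i)_jx_j\longrightarrow0\quad\text{as }k\to\infty .
\]
For every $m$ and every continuous $\psi$, the supremum of the error in \eqref{eq:main} is therefore at least $\max_\pm|\pm1-\psi(0)|\ge1$.

\section{Conclusion}

The universality of GOBFs followed by an ANN comes from two facts: the filters lose no information about a bounded past, and logistic chains reproduce exponentials. The condition on the poles enters only in the estimate \eqref{eq:decay}, and the depth only in the limit \eqref{eq:tail}. Like the original argument, the proof gives no bound on the size of the model needed for a given accuracy.

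\appendix[Proofs]

\subsection{Proof of Lemma \ref{lem:past}}
\label{proof:past}

Let $X(z)=\sum_{j\ge0}x_jz^j$, which is analytic in $\D$, and put
\[
X_i(z)=X(z)\prod_{j=0}^{i-1}\frac{1-\bar\xi_jz}{z-\xi_j}.
\]
In the annulus $\max_{j\le i}|\xi_j|<|z|<1$, the sum \eqref{eq:phi} is the constant term of the Laurent series of
\[
G_i(z)X(z)=\sqrt{1-|\xi_i|^2}\;X_i(z)\sum_{j\ge0}\xi_i^{\,j}z^{-j}.
\]
Hence, whenever $X_i$ is analytic in $\D$,
\begin{equation}
\label{eq:eval}
\varphi_i(x)=\sqrt{1-|\xi_i|^2}\;X_i(\xi_i).
\end{equation}
In that case $\varphi_i(x)=0$ gives $X_i(\xi_i)=0$, so $X_{i+1}$ is analytic too. By induction from $X_0=X$, every $X_n$ is analytic in $\D$. That is, $X$ vanishes at $\xi_0,\dotsc,\xi_{n-1}$, counted with multiplicity.

Suppose that $x\ne0$, and let $x_p$ be its first nonzero entry. By \eqref{eq:poles}, there is $0<c\le1/2$ with $1-|\xi_i|\ge2c(i+1)^{-\alpha}$ for all $i$. Given $n>p$, put $r=1-cn^{-\alpha}$, so that $|\xi_i|\le r^2$ for $i<n$. The function
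\[
Y(z)=\frac{X(z)}{z^p}\prod_{i<n,\ \xi_i\ne0}\frac{r^2-\bar\xi_iz}{r(z-\xi_i)}
\]
is analytic in $\D$. The product has at least $n-p$ factors, because $X$ vanishes to order exactly $p$ at the origin. Each factor has modulus $r/|\xi_i|\ge1/r$ at $z=0$, and modulus $1$ on the circle $z\bar z=r^2$. On that circle we also have $|X(z)/z^p|\le\|x\|_\infty/(1-r)$. The maximum modulus principle now gives
\begin{equation}
\label{eq:decay}
\frac{|x_p|}{\|x\|_\infty}\le\frac{r^{n-p}}{1-r}
\le\frac{n^\alpha}{c}\,e^{-c(n-p)n^{-\alpha}} .
\end{equation}
Since $\alpha<1$, the right side tends to zero as $n\to\infty$. This contradicts $x_p\ne0$. \qed

\subsection{Proof of Lemma \ref{lem:tail}}
\label{proof:tail}

The function $h(s)=\sigma_{L-1}(s/(1+s))$ is smooth near $0$, and $h'(0)>0$ because $\sigma'>0$. As $\sigma(t)=e^t/(1+e^t)$, we have
\[
\sigma_L(t+\log\eta)=h(\eta e^t)=h(0)+h'(0)\,\eta e^t+O(\eta^2),
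\]
uniformly for bounded $t$. Take $\mu=h(0)$ and $\kappa=h'(0)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\label{proof:main}

Give $K=[-\beta,\beta]^{\Zp}$ the metric $\sup_jw_j|x_j-x'_j|$, with $w$ from Definition \ref{def:fm}. Since $0<w_j\to0$, convergence in this metric is coordinatewise convergence, so $K$ is compact. The pasts
\[
\pi_kv=(v_k,\dotsc,v_0,0,0,\dotsc),\quad v\in\U,\ k\in\Zp,
\]
are dense in $K$. Set $f(\pi_kv)=(Fv)_k$. This is well defined by causality and time-invariance: if $\pi_lu=\pi_kv$ with $l\ge k$, then $u$ agrees with $S^{l-k}v$ up to time $l$. By delaying one input, any two pasts can be written with the same $k$. Definition \ref{def:fm} then says that $f$ is uniformly continuous, so $f$ extends continuously to $K$.

Each $\varphi_i$ is continuous on $K$, because \eqref{eq:phi} converges uniformly there, and $\varphi_i(\pi_kv)=(G_iv)_k$. Let $\Lambda$ be the real linear span of all the functions $\operatorname{Re}\varphi_i$ and $\operatorname{Im}\varphi_i$. By Lemma \ref{lem:past}, applied to $x-x'$, this space separates the points of $K$. The span of $\{e^\lambda:\lambda\in\Lambda\}$ is thus an algebra that contains the constants and separates points. By Stone--Weierstrass, there are $c_a\in\R$ and $\lambda_a\in\Lambda$ such that
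\[
\max_K\Bigl|f-\sum_{a=1}^Mc_ae^{\lambda_a}\Bigr|<\epsilon .
\]
Each $\lambda_a$ is bounded on $K$. By Lemma \ref{lem:tail}, for small $\eta>0$ the inequality persists when the sum is replaced by
\begin{equation}
\label{eq:net}
\sum_{a=1}^M\frac{c_a}{\kappa\eta}\bigl(\sigma_L(\lambda_a+\log\eta)-\mu\bigr).
\end{equation}

Choose $m\ge1$ so that the $\lambda_a$ involve only $\varphi_0,\dotsc,\varphi_m$. Then \eqref{eq:net} equals $\psi(\varphi_0,\dotsc,\varphi_m)$ for an ANN with $L$ hidden layers of width $M$. Indeed, $A_0$ computes the numbers $\lambda_a+\log\eta$, the maps $A_1,\dotsc,A_{L-1}$ are identities, and $A_L$ forms the affine combination in \eqref{eq:net}. Evaluating at $\pi_kv$ gives \eqref{eq:main}. \qed

\end{document}
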